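# MINIMAX ENTROPY ESTIMATION FOR MAXIMUM ENTROPY MODELS WITH ARBITRARY FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We estimate, from $n$ samples, the entropy of a probability density function (PDF) whose logarithm is, up to normalization, an $\ell_1$-bounded combination of $N$ bounded features. For $N$ polynomial in $n$, the $m$-term estimator of Behmardi, Raich and Hero has error $O(\sqrt{\log n/n})$. We construct an estimator with error $O(\sqrt{\log(2+N/n)/n})$ and prove that this is the minimax rate over dictionaries of $N$ features. The parametric rate is therefore attainable for every such dictionary exactly when $N=O(n)$. The features may be arbitrarily correlated, the bound is linear in the $\ell_1$ radius, and it extends to infinite dictionaries through covering numbers. We also show that $N=o(n)$ is the exact threshold for efficient estimation.

**Index Terms**— Maximum entropy, Entropy estimation, Minimax rate, Sparse approximation

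## 1. INTRODUCTION

The maximum entropy principle models a log-density as a linear combination of features. Behmardi, Raich and Hero [1] turned this model into an entropy estimator by selecting $m$ features from a dictionary and reporting the minimized negative log-likelihood. Their main theorem balances an approximation error of order $1/m$ against a Hoeffding term, which gives $O(\sqrt{\log n/n})$ at $m=\sqrt n$. That bound is stated without reference to the size of the dictionary. Because the features are selected from the data, some dependence on the size is necessary (see Theorem 4.1). For $N$ features bounded by $M$ and coefficients of $\ell_1$ norm at most $L$, the argument of [1] gives an estimation error of order

$$ML\sqrt{\frac{\log(2N)+\log(1/\delta)}{n}}\tag{1}$$

with probability $1-\delta$.

Uniform deviation bounds of this kind also underlie the guarantees for regularized maximum entropy [2] and for variational divergence estimators [3]. They yield the rate $n^{-1/2}$ for dictionaries of bounded complexity, such as neurons in a fixed dimension [4]. Two other lines of work correct the bias. Koltchinskii and Li [5] estimate smooth functionals, including the entropy of an exponential family, at rate $n^{-1/2}$ when the dimension is at most $n^\alpha$, $\alpha<1$, and the derivatives of the functional are bounded. Collier, Comminges and Tsybakov [6] determine the minimax rate for the squared norm of a Gaussian mean in an $\ell_1$ ball. The factor $\log(2+N/n)$ appears in their result, but their estimator thresholds the coordinates one at a time and relies on orthogonality.

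Our main result replaces (1) by

$$C\,ML\sqrt{\frac{\log(2+N/n)+\log(1/\delta)}{n}}\tag{2}$$

for every dictionary and every $ML\ge1$, with a universal constant $C$. We prove a matching lower bound for each fixed $ML$, and we show that the $m$-term estimator does not attain (2). The gain is largest when $N$ is comparable to $n$, as in the experiments of [1], which use 1500 features and up to 2000 samples. A second estimator is efficient whenever $N=o(n)$, with no assumption on the Fisher information. Both estimators, like the brute-force estimator of [1], use exhaustive search.

## 2. PROBLEM FORMULATION

Let $\mu$ be a probability measure on $\mathcal X$, for example Lebesgue measure on $[0,1]^d$. We observe i.i.d. samples from a PDF $p$ and wish to estimate

$$H(p)=-\int p\log p\,d\mu .$$

The measures with densities $p,q$ are denoted by $P,Q$, and the empirical measure of $n$ samples by $P_n$. We write $Pf=\int f\,dP$. The letters $c,C,C_0,C_1,\dots$ denote positive universal constants, and $c,C$ may change between occurrences.

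A dictionary $\Phi$ is a set of measurable functions bounded in absolute value by $M$. The model $\mathcal P=\mathcal P(\Phi,L)$ consists of the PDFs

$$p=e^{f-Z(f)},\qquad Z(f)=\log\int e^f d\mu,$$

where $f$ is a uniform limit of finite sums $\sum_j\lambda_j\phi_j$ with $\phi_j\in\Phi$ and $\|\lambda\|_1\le L$. We put $K=ML$ and assume $K\ge1$. Note that $|\log p|\le2K$.

Let $N(\varepsilon)$ be the smallest size of a subset of $\Phi$ that is an $\varepsilon$-net in the uniform norm. We assume that

$$J_n=\int_0^M\sqrt{\log\bigl(2+N(\varepsilon)/n\bigr)}\,d\varepsilon$$

is finite. This is Dudley's integral with the covering numbers divided by the sample size.

## 3. SOLUTION FRAMEWORK

As functions of $q$, the entropy $H(q)$ is concave and the negative log-likelihood $-P_n\log q$ is convex. At the true density their second derivatives cancel in expectation. We will show that the sum

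$$F_n(q)=H(q)-P_n\log q$$

is uniformly close to a linear functional $q\mapsto Qg$ on a suitable confidence set. The function $g$ can be fitted from the data, and $Pg$ can then be estimated from a fresh sample. This suffices because $F_n(p)=2H(p)+O_P(n^{-1/2})$.

### 3.1. Confidence sets for maximum entropy models

A *weighted dictionary* is a countable family of functions $|\varphi_j|\le1$ with weights $w_j\ge1$ such that

$$\sum_je^{-w_j}\le2n.\tag{3}$$

The weights play the role of code lengths, as in [7], except that Kraft's inequality is relaxed by a factor of order $n$. Define

$$\mathcal F(R)=\Bigl\{\lambda_0+\sum_j\lambda_j\varphi_j:\ \lambda_0\in\mathbb R,\ \sum_j|\lambda_j|\sqrt{w_j}\le R\Bigr\}.$$

Only finitely many weights are at most $s$, and the remaining terms contribute at most $R/\sqrt s$. Hence the members with $\lambda_0=0$ form a compact set in the uniform norm, and $\mathcal F(R)$ is closed.

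We first put $\mathcal P$ in this form. Let $\varepsilon_i=M2^{-i}$, let $\Phi_i$ be a minimal $\varepsilon_i$-net for $i\ge1$, and let $\Phi_0=\{0\}$. For each $\phi\in\Phi_i$ choose $\phi'\in\Phi_{i-1}$ within distance $\varepsilon_{i-1}$. Give the function $(\phi-\phi')/\varepsilon_{i-1}$ the weight $i+\log(1+N(\varepsilon_i)/n)$. The sum in (3) is then at most $n$. Also

$$\sum_{i\ge1}\varepsilon_{i-1}\sqrt{i+\log(1+N(\varepsilon_i)/n)}\le C_0J_n .$$

Telescoping and taking limits gives

$$\log p\in\mathcal F(C_0LJ_n)\quad\text{for all }p\in\mathcal P.\tag{4}$$

The first lemma approximates level sets by random sets with short descriptions. It is a variant of Maurey's sampling argument [8]; see [9] for related refinements.

**Lemma 3.1** *For every weighted dictionary there is a countable indexed family $\mathcal S$ of measurable sets, with lengths $\ell(S)\ge1$ and $\sum_Se^{-\ell(S)}\le1$, that has the following property. Let $h\in\mathcal F(R)$, $\sigma>0$ and $s=\lceil R^2/\sigma^2\rceil$. There is a random $S\in\mathcal S$, taking finitely many values, such that $\psi(x)=\Pr(x\in S)$ satisfies*

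$$\mathbb E\,\ell(S)\le Cs\log(e+n/s),\qquad|\psi(x)-1\{h(x)>0\}|\le Ce^{-|h(x)|/\sigma}\quad\text{for all }x.$$

*Proof.* Adjoin $\varphi_0=1$ with $w_0=1$, so that $\sum_{j\ge0}e^{-w_j}\le3n$. Put $\gamma_s=\log(e+n/s)$. For each integer $s\ge1$ and each integer vector $k=(k_j:w_j\le s)$, let $\mathcal S$ contain the set $\{\tilde h>0\}$, where

$$\tilde h=\frac1s\sum_jk_j\sqrt{w_j}\,\varphi_j,\qquad\text{with length}\quad10s+\sum_j|k_j|(w_j+\gamma_s).$$

For fixed $s$, the sum of $e^{-\ell}$ over $k$ is at most

$$e^{-10s}\prod_j\bigl(1+3e^{-w_j-\gamma_s}\bigr)\le e^{-10s+9s}.$$

Add $\emptyset$ and $\mathcal X$, each with length 2. The total is at most $1/(e-1)+2e^{-2}<1$.

By scaling, take $R=1$. If $|\lambda_0|>1$, then $\{h>0\}$ is $\emptyset$ or $\mathcal X$ and we are done. Otherwise $\sum_{j\ge0}|\lambda_j|\sqrt{w_j}\le2$. For $w_j\le s$, round $s\lambda_j/\sqrt{w_j}$ to a neighboring integer $k_j$, independently and without bias. Then

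$$\operatorname{Var}k_j\le\mathbb E|k_j|=s|\lambda_j|/\sqrt{w_j},$$

so $S=\{\tilde h>0\}$ has $\mathbb E\ell(S)\le12s+2s\gamma_s$.

Fix $x$. The variable $\sqrt s\,(\tilde h(x)-\mathbb E\tilde h(x))$ is a sum of independent centered terms bounded by 1, with total variance at most 2. The omitted features give $\sqrt s\,|h(x)-\mathbb E\tilde h(x)|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain

$$\mathbb E\,e^{\sqrt s|\tilde h(x)-h(x)|}\le2e^3 .$$

If $1_S(x)\ne1\{h(x)>0\}$, then $|\tilde h(x)-h(x)|\ge|h(x)|$. Markov's inequality completes the proof. ∎

In the spirit of minimum distance estimation [10], we compare measures on these sets. For $t\ge1$ define the pseudometric

$$d_t(Q,P)=\sup_{S\in\mathcal S}\sqrt{\frac n{\ell(S)+t}}\;\Bigl|\sqrt{Q(S)}-\sqrt{P(S)}\Bigr|.$$

The Kullback-Leibler (KL) divergence between Bernoulli laws with means $x,y$ is at least $(\sqrt x-\sqrt y)^2$. Chernoff's bound and a union bound therefore give

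$$\Pr\{d_t(P_n,P)>1\}\le2e^{-t}.\tag{5}$$

**Lemma 3.2** *Let $P,Q$ be any probability measures with $d_t(Q,P)\le3$. Let $h\in\mathcal F(R)$ satisfy $|h|\le R/\sqrt t$, and put $b=R/\sqrt n$. Then*

$$Q|h|\le C(P|h|+b).\tag{6}$$

*If in addition $dQ=e^hdP$, then*

$$(P+Q)\{|h|>a\}\le\frac{C\,(b/a)^{5/3}}{\min(a,1)^2}\qquad\text{for all }a>0.\tag{7}$$

*If moreover $b\le1$, then*

$$(P+Q)\bigl[\min(h^2,|h|)\,1\{|h|>b^{2/5}\}\bigr]\le Cb,\qquad(P+Q)\min(|h|^3,|h|)\le Cb^{6/5}.\tag{8}$$

*Proof.* Fix $b\le a\le R/\sqrt t$, and put $z=a/b$ and $\omega=z^{-5/3}$. Apply Lemma 3.1 to $h-2a/3$ with $\sigma=a/(6\log(ez))$. Here $R^2/\sigma^2=36nz^{-2}\log^2(ez)\ge t$, so

$$(\mathbb E\ell(S)+t)/n\le Cz^{-2}\log^3(ez)\le C\omega .$$

The pointwise bound in that lemma gives

$$1\{h>a\}-C\omega\le\psi\le1\{h>a/3\}+C\omega .$$

Since $(\sqrt x-\sqrt y)^2$ is jointly convex, Jensen's inequality gives

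$$\bigl(\sqrt{Q\psi}-\sqrt{P\psi}\bigr)^2\le9(\mathbb E\ell(S)+t)/n\le C\omega.\tag{9}$$

Consequently $Q\{h>a\}\le2P\{h>a/3\}+C(b/a)^{5/3}$. This holds trivially for $a>R/\sqrt t$. Integrating over $a\ge b$, and doing the same for $-h$, proves (6).

If $dQ=e^hdP$, splitting according to whether $h>a/3$ gives $P\psi\le e^{-a/3}Q\psi+C\omega$. By (9),

$$(1-e^{-a/6})\sqrt{Q\psi}\le C\sqrt\omega .$$

Hence $P\{h>a\}\le Q\{h>a\}\le C\omega/\min(a,1)^2$. Exchanging $P$ and $Q$ handles $-h$. For $a<b$ or $a>R/\sqrt t$, (7) is trivial.

Finally, let $G(y)=(P+Q)\{|h|>y\}$ and $a=b^{2/5}\le1$. By (7), the two quantities in (8) are at most

$$a^2G(a)+\int_a^12yG(y)\,dy+\int_1^\infty G(y)\,dy\le Cb^{5/3}a^{-5/3}=Cb$$

and

$$2a^3+\int_a^13y^2G(y)\,dy+\int_1^\infty G(y)\,dy\le2b^{6/5}+Cb^{7/5},$$

respectively. ∎

By compactness there is a finite set $\mathcal P_0\subset\mathcal P$ such that every $p\in\mathcal P$ has some $p_0\in\mathcal P_0$ with $\|\log p_0-\log p\|_\infty\le1/n$. Then $\|p_0-p\|_1\le2/n$, and so $d_t(P_0,P)\le1$. Our confidence set is

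$$\mathcal C_t=\{q\in\mathcal P_0:\ d_t(Q,P_n)\le2\}.$$

On the event $d_t(P_n,P)\le1$, it contains $p_0$ and all its members satisfy $d_t(Q,P)\le3$.

### 3.2. Proposed estimators

We use $\mathcal C_t$ in two ways. Fitting a linear functional to $F_n$ on the whole set gives the minimax rate. Expanding the entropy around one member gives efficiency for smaller dictionaries.

#### 3.2.1. Linear-fit entropy estimator

We describe and analyze the estimator for two independent samples of size $n$, with empirical measures $P_n$ and $P_n'$. Given a single sample of size $n\ge2$, use its two halves. This affects only the constant in the theorem, since $\lfloor n/2\rfloor\ge n/3$ and $\log(2+3x)\le2\log(2+x)$.

For $t\ge1$ put

$$B_t=2C_0LJ_n+4K\sqrt t,\qquad\beta_t=B_t/\sqrt n .$$

Let $C_1$ be the constant of Proposition 3.4 below. The vectors $(Qg)_{q\in\mathcal P_0}$ with $|g|\le C_1K$ form a bounded subset of a finite-dimensional space. Fix a finite set $\mathcal G$ of such functions $g$ whose vectors form a $\beta_1$-net of this subset in the maximum norm. Define

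$$\hat g_t=\arg\min_{g\in\mathcal G}\ \max_{q\in\mathcal C_t}|F_n(q)-Qg|,\qquad\hat H^{(t)}=\tfrac12P_n'\hat g_t .$$

Ties are broken in a fixed order, and a maximum over the empty set is zero.

We remove the parameter $t$ by intersecting intervals, as in [11]. For $t=1,\dots,n$, let $I_t$ be the closed interval with center $\hat H^{(t)}$ and radius $C_2\beta_t$, where $C_2$ is the constant in (16) below. Take the smallest $t$ for which $I_t\cap\dots\cap I_n$ is nonempty. The estimator $\hat H_1$ is the midpoint of this intersection, clipped to $[-2K,2K]$.

**Theorem 3.3** *For every $p\in\mathcal P(\Phi,L)$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\hat H_1-H(p)|\le\frac{CL}{\sqrt n}\left(\int_0^M\sqrt{\log\Bigl(2+\frac{N(\varepsilon)}n\Bigr)}\,d\varepsilon+M\sqrt{\log\frac1\delta}\right).$$

The bound has no separate approximation term. It also has no factor $e^K$, although density ratios within $\mathcal P$ can be exponentially large in $K$.

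The proof applies Section 3.1 a second time, to a larger dictionary. Adjoin to our weighted dictionary the indicators $1_S$, $S\in\mathcal S$, with weights $\ell(S)$. The sum in (3) becomes at most $n+1\le2n$. Let $\mathcal F^+(R)$ and $d_t^+$ be the function class and pseudometric of this enlarged dictionary. Neither depends on the data.

**Proposition 3.4** *Let $p\in\mathcal P$, and suppose that $d_t(P_n,P)\le1$ and $d_t^+(P_n,P)\le1$. There is a function $g$ with $|g|\le C_1K$ such that*

$$|F_n(q)-Qg|\le C_1\beta_t\quad\text{for all }q\in\mathcal Q:=\{q\in\mathcal P:d_t(Q,P)\le3\}.$$

*Proof.* Write $B=B_t$, $\beta=\beta_t$ and $h_q=\log(q/p)$. By (4), $h_q\in\mathcal F(B)$, and $|h_q|\le4K\le B/\sqrt t$. Thus Lemma 3.2 applies to each $q\in\mathcal Q$ with $b=\beta$. When $\beta>1$, integrating (7) over $a\ge\beta$ gives

$$(P+Q)|h_q|\le C\beta.\tag{10}$$

*Step 1: a substitute for $q/p-1$.* For each $q\in\mathcal Q$ we construct a function $r_q$ with

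$$P|r_q-(q/p-1)|\le C\beta,\tag{11}$$

$$|(P_n-P)(r_q-h_q)|\le C\beta,\tag{12}$$

$$r_q\in\mathcal F^+(C_3B),\qquad|r_q|\le C_3B/\sqrt t.\tag{13}$$

If $\beta>1$, then $r_q=h_q$ works, by (10) and $P|q/p-1|\le2$.

Suppose $\beta\le1$. Write $h=h_q$ and set

$$a=\beta^{2/5},\qquad\sigma=\beta^{3/5},\qquad\rho(y)=\tfrac12\min(y^2,a^2).$$

The function $|e^h-1-h-\rho(h)|$ is at most $a^3\le\beta$ where $|h|\le a$. Elsewhere it is at most $C(1+e^h)\min(h^2,|h|)$. By (8),

$$P|e^h-1-h-\rho(h)|\le C\beta.\tag{14}$$

For $1\le i\le\lceil a/\sigma\rceil$ let $\Delta_i=\rho(i\sigma)-\rho((i-1)\sigma)$. Since $\rho$ is $a$-Lipschitz and $a\sigma=\beta$,

$$0\le\Delta_i\le\beta,\qquad\sum_i\Delta_i=\frac{a^2}2,\qquad\Bigl|\rho(h)-\sum_i\Delta_i1\{|h|>i\sigma\}\Bigr|\le\beta .$$

Let $\psi_i^\pm$ be given by Lemma 3.1, in the original dictionary, for the functions $\pm h-i\sigma\in\mathcal F(B)$ at scale $\sigma$. Define

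$$v=\sum_i\Delta_i(\psi_i^++\psi_i^-),\qquad r_q=h+v .$$

We have $\sum_ie^{-|y-i\sigma|/\sigma}\le C$ for every real $y$. Therefore $|v-\rho(h)|\le C\beta$ everywhere, and (14) gives (11).

Since $B^2/\sigma^2=n\beta^{4/5}\ge B^2\ge t$, each of the random sets used satisfies

$$\mathbb E\ell(S)+t\le Cn\beta^{4/5}\log(e+\beta^{-4/5})\le Cn\beta^{2/5}.$$

Expand $v=\sum_S\alpha_S1_S$, where $\alpha_S\ge0$ and $\sum_S\alpha_S=a^2$. By Jensen's inequality,

$$\sum_S\alpha_S\sqrt{\ell(S)+t}\le Ca^2\sqrt n\,\beta^{1/5}=CB .$$

Together with $0\le v\le1$, this proves (13). It also proves (12), because $d_t(P_n,P)\le1$ implies $|P_n(S)-P(S)|\le2\sqrt{(\ell(S)+t)/n}$.

*Step 2: the sampling error is nearly linear in $q$.* Let $\mathcal R$ be the convex hull of $\{\pm r_q:q\in\mathcal Q\}$. Every $r\in\mathcal R$ satisfies (13). Apply (6) in the enlarged dictionary, with $P_n$ in place of $Q$. This gives

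$$|(P_n-P)r|\le P_n|r|+P|r|\le C_4(P|r|+\beta),\qquad r\in\mathcal R .$$

The set $U=\{u\in L_\infty(P):|u|\le C_4\}$ is convex and weak-$*$ compact. Fan's minimax theorem [12] allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, when the payoff is affine in each variable and continuous in the first. Hence

$$\min_{u\in U}\sup_{r\in\mathcal R}\bigl[(P_n-P)r-P(ur)\bigr]=\sup_{r\in\mathcal R}\bigl[(P_n-P)r-C_4P|r|\bigr]\le C_4\beta .$$

Take a minimizer $u$, represented by a function bounded everywhere by $C_4$. Since $\mathcal R$ is symmetric, $|(P_n-P)r_q-P(ur_q)|\le C_4\beta$ for all $q\in\mathcal Q$. By (11) and (12),

$$|(P_n-P)h_q-(Q-P)u|\le C\beta\qquad\text{for all }q\in\mathcal Q.\tag{15}$$

*Step 3: the quadratic terms cancel.* Substituting $\log q=\log p+h_q$ gives the identity

$$F_n(q)=-Q\log p-P_n\log p-(P+Q)h_q-(P_n-P)h_q .$$

Since $\tanh(h_q/2)=(q-p)/(q+p)$, we have $(P+Q)\tanh(h_q/2)=0$. Also $|y-2\tanh(y/2)|\le\min(|y|^3,|y|)$. Thus $|(P+Q)h_q|\le C\beta$, by (8) if $\beta\le1$ and by (10) otherwise. In view of (15), the function

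$$g=-\log p-u+Pu-P_n\log p$$

has the required approximation property. It satisfies $|g|\le4K+2C_4\le C_1K$. ∎

*Proof of Theorem 3.3.* Fix $t$. By (5), applied to both dictionaries, the hypotheses of Proposition 3.4 hold with probability at least $1-4e^{-t}$. On this event $p_0\in\mathcal C_t\subset\mathcal Q$, so the definition of $\hat g_t$ gives

$$|P_0\hat g_t-F_n(p_0)|\le(C_1+1)\beta_t .$$

Decompose the error as

$$\begin{aligned}2\hat H^{(t)}-2H(p)={}&(P_n'-P)\hat g_t-(P_n-P)\log p\\&+(P-P_0)\hat g_t+[F_n(p_0)-F_n(p)]\\&+[P_0\hat g_t-F_n(p_0)].\end{aligned}$$

The second line is at most $CK/n$ in absolute value. The function $\hat g_t$ is independent of $P_n'$. By Hoeffding's inequality, the first line is therefore at most $CK\sqrt{t/n}$ in absolute value, with probability at least $1-4e^{-t}$. We conclude that

$$\Pr\{|\hat H^{(t)}-H(p)|>C_2\beta_t\}\le8e^{-t}.\tag{16}$$

Now take $t=\lceil\log(13/\delta)\rceil$. If $t>n$, clipping gives $|\hat H_1-H(p)|\le4K\le\beta_t$. Otherwise, summing (16) shows that $H(p)\in I_t\cap\dots\cap I_n$ with probability at least $1-13e^{-t}\ge1-\delta$. On that event the selected midpoint lies in $I_t$, and clipping cannot increase its error. Hence $|\hat H_1-H(p)|\le2C_2\beta_t$. Since $J_n\ge M\sqrt{\log2}$, the theorem follows. ∎

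For a finite dictionary we have $N(\varepsilon)\le N$. Integrating the tail bound then also gives the mean square error.

**Corollary 3.5** *If $\Phi$ has $N$ features, then $|\hat H_1-H(p)|$ is bounded by (2) with probability at least $1-\delta$, and*

$$\sup_{p\in\mathcal P}\mathbb E\bigl(\hat H_1-H(p)\bigr)^2\le C\,M^2L^2\,\frac{\log(2+N/n)}n .$$

#### 3.2.2. Second-order entropy estimator

Now let $n$ be the total sample size, and let $\Phi$ have $N\le n$ features. Give each function $\phi/M$ the weight $t=1+\log n$. With this weighted dictionary, form $\mathcal C_t$ from the first $n_0=\lceil n^{9/10}\rceil$ samples. Let $q$ be its first element, or $q=1$ if it is empty.

Let $e_1,\dots,e_k$, $k\le N$, be an orthonormal basis in $L_2(Q)$ for the span of the centered features $\phi-Q\phi$. Let $\bar P$ be the empirical measure of the remaining samples, and let $P',P''$ be those of their two halves. Define

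$$\hat H_2=-\bar P\log q-\hat D,\qquad\hat D=\frac12\sum_{i=1}^k(P'e_i)(P''e_i).$$

Quadratic corrections of this form are classical [13]. Here they work for arbitrary features because (8) controls the cubic remainder.

**Theorem 3.6** *For fixed $K$, uniformly over dictionaries with $N\le n$ features and over $p\in\mathcal P$,*

$$\hat H_2-H(p)=-(P_n-P)\log p+O_P\bigl(\sqrt N/n+n^{-0.53}\bigr).$$

When $N=o(n)$, the remainder is $o_P(n^{-1/2})$. The estimator is then *efficient*: to first order it equals the average $-P_n\log p$, which uses the unknown density.

*Proof.* Implied constants may depend on $K$. Put $h=\log(p/q)$ and $r=p/q-1$. By (5), $d_t(Q,P)\le3$ with probability at least $1-1/n$. Condition on a first subsample for which this holds. Apply (8) with $P,Q$ exchanged, sample size $n_0$ and $R=4K\sqrt t$. Since $|h|\le4K$,

$$Q|h|^3=O\bigl((t/n_0)^{3/5}\bigr)=O(n^{-0.53}).$$

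By Hölder's inequality, $Qr^2+Ph^2=O(n^{-1/3})$.

Let $\Pi$ be the orthogonal projection onto the span of the $e_i$, so that $\mathbb E\hat D=\frac12Q(\Pi r)^2$. Since $Qr=0$ and $h-Qh$ lies in this span,

$$Q(r-\Pi r)^2\le Q(r-h)^2=O(Q|h|^3).$$

Taylor expansion of the KL divergence gives

$$D(p\|q)=Q(he^h-e^h+1)=\tfrac12Qr^2+O(Q|h|^3).$$

Hence $\mathbb E\hat D-D(p\|q)=O(n^{-0.53})$.

Under $P$, the vector $(e_i)$ has squared mean norm at most $Qr^2$ and covariance at most $e^{4K}I$. Independence of $P'$ and $P''$ gives

$$\operatorname{Var}\hat D=O(Qr^2/n+N/n^2).$$

Finally, $H(p)=-P\log q-D(p\|q)$, so

$$\hat H_2-H(p)=-(\bar P-P)\log p+(\bar P-P)h-\bigl(\hat D-D(p\|q)\bigr).$$

The middle term is $O_P(n^{-2/3})$. Replacing $\bar P$ by $P_n$ in the first term costs $O_P(\sqrt{n_0}/n)=O_P(n^{-0.55})$. ∎

## 4. LOWER BOUNDS

We now show that the rate in Corollary 3.5 and the threshold in Theorem 3.6 are sharp. Take Lebesgue measure on $[0,1]$, with $M=1$ and $L=K$. For $N\ge2$, let $\Phi_N$ consist of the Rademacher functions $\xi_1,\dots,\xi_{N-1}$ and the indicator of an interval $T$ of length $1/(1+e^{K/2})$.

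### 4.1. Arbitrary estimators

The proof uses a sparse mixture, as in [6], and two standard testing bounds [14, Ch. 2]. For any test between two laws, the larger error probability is at least $\frac12(1-\frac12\sqrt{\chi^2})$ and at least $\frac14e^{-D}$. Here $\chi^2$ and $D$ are the chi-square and KL divergences between the laws.

**Theorem 4.1** *(i) Let $0<\delta\le1/5$. Every estimator has, at some $p\in\mathcal P(\Phi_N,K)$ and with probability greater than $\delta$, an error of at least*

$$cK\min\left\{1,\sqrt{\frac{\log(2+N/(K^2n))+\log(1/\delta)}n}\right\}.$$

*(ii) Fix $K$ and $\kappa>0$. If $N\ge\kappa n$, no estimator satisfies $\hat H-H(p)=-(P_n-P)\log p+o_P(n^{-1/2})$ uniformly on $\mathcal P(\Phi_N,K)$.*

For fixed $K$, part (i) matches the minimum of (2) and the trivial bound $4K$, for all $n$, $N\ge2$ and $\delta\le1/5$. The match holds with constants independent of $K$ when $N\le n$ or $N\ge K^3n$.

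*Proof.* Put $N'=N-1$. Suppose that $a\in(0,1]$ and an integer $s\ge1$ satisfy

$$sa\le K,\qquad s^2e^{na^2}\le N'/10.\tag{17}$$

Take $s$ disjoint blocks of $\lfloor N'/s\rfloor$ indices. Form $I$ by choosing one index uniformly from each block. The PDF

$$p_I=\prod_{j\in I}(1+\xi_j\tanh a)\ \propto\ \exp\Bigl(a\sum_{j\in I}\xi_j\Bigr)$$

belongs to the model. Its entropy satisfies

$$-H(p_I)=s\int_0^a\frac{y\,dy}{\cosh^2y}\ge\frac{sa^2}5,$$

whereas the uniform PDF has entropy zero.

Let $I'$ be an independent copy of $I$. The divergence between the mixture of the $P_I^{\otimes n}$ and $\mu^{\otimes n}$ satisfies

$$1+\chi^2=\mathbb E(1+\tanh^2a)^{n|I\cap I'|}\le\bigl(1+2se^{na^2}/N'\bigr)^s\le e^{1/5}<5/4 .$$

So under (17), every estimator has error at least $sa^2/10$, with probability at least $3/8$, at the uniform PDF or at some $p_I$.

For (i), let $\Lambda=N'/(K^2n)$. If $\Lambda\ge100$, take $a^2=\min\{1,(\log\Lambda)/(2n)\}$ and $s=\lfloor K/a\rfloor$. Then $a^2\ge1/n$, so $s^2e^{na^2}\le K^2n\sqrt\Lambda\le N'/10$. This gives the lower bound $Ka/20$.

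Next consider $p_y\propto\exp((K/2+y)1_T)$ for $0\le y\le1/2$. Here $P_y(T)=e^y/(1+e^y)$, so the variance of $1_T$ lies in $[1/5,1/4]$. It follows that

$$-\frac d{dy}H(p_y)=(K/2+y)\operatorname{Var}_{p_y}(1_T)\ge\frac K{10},\qquad D(p_0\|p_y)\le\frac{y^2}8 .$$

Take $y=\frac12\min\{1,\sqrt{\log(1/\delta)/n}\}$. At one of these two PDFs, the error is at least $Ky/20$ with probability at least $\frac14\delta^{1/32}>\delta$. This bound alone suffices when $\Lambda<100$. Otherwise the larger of the two bounds proves (i).

For (ii), take $a=n^{-1/2}$ and $s=\lfloor\eta\sqrt n\rfloor$ with $\eta=\min(1,\sqrt\kappa/10)$. For large $n$, (17) holds, so the error is at least $\eta/(20\sqrt n)$ with probability at least $3/8$. All the PDFs involved have $\operatorname{Var}_p(\log p)\le sa^2\to0$. Thus $(P_n-P)\log p=o_P(n^{-1/2})$ uniformly over them, and the stated expansion is impossible. ∎

### 4.2. The $m$-term estimator

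The logarithm in [1] cannot be removed by a sharper analysis of the same estimator. Take $K=1$, the dictionary $\Phi_n$, the uniform PDF, and $m=\lceil\sqrt n\rceil$.

The variables $P_n\xi_j$ are independent. By the moderate deviation estimate for the binomial law, each exceeds $\tau=\sqrt{(\log n)/(2n)}$ with probability $n^{-1/4+o(1)}$. So with probability tending to one, at least $m$ of them do. Let $f$ be the average of $m$ such features. The brute-force $m$-term estimate is then at most

$$Z(f)-P_nf\le\frac1{2m}-\tau,$$

while $H(p)=0$. Its error is therefore at least $c\sqrt{\log n/n}$, even after a correction of order $1/m$. On the same model, $\hat H_1$ has error $O_P(n^{-1/2})$.

## 5. CONCLUSION

For maximum entropy models with $N$ bounded features and a fixed $\ell_1$ radius, the minimax error of entropy estimation over the worst dictionary is of order $\min\{1,\sqrt{\log(2+N/n)/n}\}$. The parametric rate holds up to $N=O(n)$, and efficiency up to $N=o(n)$. Both thresholds are sharp. Three questions are not settled here: i) whether the rate can be attained in polynomial time, ii) the exact logarithmic factor when $K$ grows and $n<N<K^3n$, and iii) whether the uniform covering numbers in Theorem 3.3 can be replaced by $L_2$ covering numbers.
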